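# EXPEDIENT LEARNING WHEN THE STRATEGY SET MAY CHANGE

Claude

*Autonomous unpublished manuscript*

This paper asks what an absolutely expedient decision maker can learn if tomorrow's menu of strategies may differ from today's. We require that her choices be consistent with random utility at every date, and that learning never lower her expected payoff from any possible menu. She can learn to choose optimally, from every interior initial state and along every sequence of menus, if and only if the family of possible menus is γ-acyclic. When all menus are possible, she can learn along a periodic sequence, from an interior state, if and only if every two strategies are sometimes offered together. When all menus are possible but a single menu with $k$ of the $n$ strategies is offered forever, we find the supremum of the long-run probabilities of a correct choice that she can guarantee. It is $1$ for $k=n$, it is $1/2+1/n$ for $k=n-1$, and for $k=2$ it tends to $3/4$ as $n$ grows. All three results also hold for monotone learning.

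KEYWORDS: Absolute expediency, monotonicity, menus, random utility, acyclic hypergraphs.

## 1. INTRODUCTION

PEOPLE OFTEN LEARN from one set of options and later choose from another. A shopper forms her tastes on the brands that her store happens to stock, and then takes these tastes to a different store. A physician gains experience with some drugs, and then meets a patient who cannot take all of them. One would like experience with one menu to be helpful for that menu, and at least harmless for the others.

Börgers, Morales, and Sarin (2004), henceforth BMS, study the first of these wishes. Their decision maker observes nothing but her own payoff. Her learning rule is *absolutely expedient* if it raises her expected payoff from one day to the next in every nontrivial environment. It is *monotone* if it raises the expected probability of the best strategies. BMS show that all such rules are modifications of the rule of Cross (1973). They assume that the decision maker knows that she will face the same strategy set again.

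We drop that assumption. The decision maker knows only a family of possible menus. Just as she refuses to trade one environment against another, she refuses to trade one menu against another: learning must not lower her expected payoff from any of them. We also ask that her choices from different menus be generated by a random ranking of the strategies. Can she still learn what is best in the menus that she actually faces?

Often she cannot. Suppose there are three strategies, all menus are possible, and initially she chooses uniformly from each menu. Suppose she is only ever offered $\{1,2\}$. We shall show that the expected probability of strategy 3 must stay at $1/2$ in the menu $\{1,3\}$, and at $1/3$ in the menu $\{1,2,3\}$. The difference between these numbers is the probability of the ranking $2\succ3\succ1$. She therefore chooses strategy 2 with probability at least $1/6$ forever. This is so even if strategy 1 always pays one and strategy 2 always pays zero.

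Our results determine the extent of this obstacle. First, we characterize the families of menus for which it never arises from an interior initial state. They are the γ-acyclic hypergraphs of database theory. Second, when all menus are possible and the initial state is interior, we show that a periodic sequence of menus can be learned exactly when it brings every two strategies together.

Third, we measure the damage when all menus are possible and one of them is offered forever. We obtain an exact formula for the best long-run probability of a correct choice that can be guaranteed over all menus of a given size. With ten strategies, all of them on offer, this probability is one. If there is an eleventh strategy that is never offered, it is $13/22$. With many strategies that are never offered, it is about $0.30$. The upper bound applies to every absolutely expedient procedure, whatever its memory and initial state, and monotone procedures come arbitrarily close to it.

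Section 2 sets out the model, and Section 3 extends the two properties of BMS to changing menus. Section 4 shows how experience with one menu can affect choices from another. Section 5 constructs monotone procedures. Section 6 contains the first two results and Section 7 the third. Earlier work is discussed in Section 8. The longer proofs are in the Appendix.

## 2. MODEL

The set of strategies is $S=\{1,\dots,n\}$. An *environment* assigns to each strategy $i$ a payoff distribution $\mu_i$ on $[0,1]$, with mean $\pi_i$. A *menu* is a subset of $S$ with at least two elements. A nonempty family $\mathcal M$ of possible menus is given, and all menus below belong to it. We write $B^*$ for the set of strategies that maximize $\pi_i$ over $B$.

A *ranking* is a strict linear order $\succ$ on $S$.

DEFINITION 1: A *state* $\sigma$ assigns to each menu $B$ a probability distribution $\sigma(\cdot|B)$ on $B$, in such a way that, for some random ranking, $\sigma(i|B)$ is always the probability that $i$ is the highest ranked member of $B$. The state is *interior* if the random ranking can be chosen with full support. It is *uniform* if $\sigma(i|B)=1/|B|$ for all $B$ and all $i\in B$.

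This is the random utility model of Block and Marschak (1960). The states form a convex polytope.

At each date $t=1,2,\dots$ the decision maker is in a state $\sigma_t$ and is offered a menu $A_t$. She draws a strategy $a_t$ from $\sigma_t(\cdot|A_t)$ and observes a payoff $x_t$, which is a fresh draw from $\mu_{a_t}$. The environment and the sequence of menus are fixed in advance, and she knows neither.

DEFINITION 2: A *learning procedure* is a measurable map that assigns a state $\sigma_t$ to each history $(A_s,a_s,x_s)_{s<t}$. Its *initial state* is $\sigma_1$.

We put no limit on memory. The expected state $\bar\sigma_t=\mathbb E\sigma_t$ is itself a state, by convexity, and $\mathbb P(a_t=i)=\bar\sigma_t(i|A_t)$.

DEFINITION 3: A procedure *learns along* the sequence $(A_t)$ if, in every environment,
$$\frac1T\sum_{t\le T}\mathbb P(a_t\notin A_t^*)\to0 .$$

## 3. ABSOLUTE EXPEDIENCY AND MONOTONICITY

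Fix a history, today's menu $A$, a menu $B$ that might be offered tomorrow, and an environment. For $i\in B$, let $f_i$ be the expected value of $\sigma_{t+1}(i|B)-\sigma_t(i|B)$, taken over today's strategy and payoff. The expected change in the payoff from $B$ is $g=\sum_{i\in B}\pi_if_i$.

DEFINITION 4: A procedure is *absolutely expedient* if $g\ge0$ for all histories, all $A$ and $B$, and all environments, with strict inequality whenever $B=A$ and $A^*\ne A$. It is *monotone* if the same holds with $\sum_{i\in B^*}f_i$ in place of $g$.

If $S$ is the only menu, these are the conditions of BMS, imposed after every history.

The following example is the building block of our constructions. Write $\mathbf e_i$ for the $i$th unit vector. A *shift from $j$ to $i$* is a nonzero change of state $\Delta$ of the form
$$\Delta(\cdot|B)=\beta_B(\mathbf e_i-\mathbf e_j),$$
where $\beta_B\ge0$, and $\beta_B=0$ unless $B$ contains both $i$ and $j$.

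EXAMPLE 1: Let $\Delta$ be a shift from $j$ to $i$, and suppose $i,j\in A_t$. Define
$$\xi_t=x_t\big[\sigma_t(j|A_t)\mathbf 1\{a_t=i\}-\sigma_t(i|A_t)\mathbf 1\{a_t=j\}\big].\tag{1}$$
Then $|\xi_t|\le1$. Writing $\mathbb E_t$ for expectation given the history, we have
$$\mathbb E_t\xi_t=\sigma_t(i|A_t)\,\sigma_t(j|A_t)\,(\pi_i-\pi_j).\tag{2}$$
Let the decision maker add $\eta\xi_t\Delta$ to her state, where $\eta>0$. In every menu, the expected movement is zero or from the worse of the two strategies to the better. If $\{i,j\}$ is the only menu and $\eta\beta_{\{i,j\}}=1$, this is Cross' rule.

The difficulty is that such steps must not lead out of the set of states.

## 4. SPILLOVERS

We begin by asking how experience with $A$ may affect choices from $B$. The next result is proved in the Appendix.

PROPOSITION 1: *Every monotone procedure is absolutely expedient. For an absolutely expedient procedure, and for each history and pair of menus $A,B$, there is a matrix $(m_{ij})_{i,j\in B}$ with zero row and column sums such that, in every environment,*
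$$f_i=\sum_{j\in B}m_{ij}\pi_j\qquad(i\in B).$$
*Moreover, $m_{ij}=0$ unless both $i$ and $j$ belong to $A$.*

The linearity is inherited from BMS. We shall mainly use the following consequence:
$$\bar\sigma_{t+1}(l|B)=\bar\sigma_t(l|B)\quad\text{unless $A_t$ contains $l$ and another member of $B$.}\tag{3}$$
Thus a strategy that is not on offer can neither gain nor lose in expectation, however well or badly the offered strategies perform.

REMARK 1: Many models keep a positive weight for each strategy and choose from a menu in proportion to the weights. No such procedure is absolutely expedient if $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ are menus. Indeed, let $\{1,2\}$ be offered. For the other two menus $f=0$ in every environment. So, given the strategy played, tomorrow's choice probabilities in these menus do not depend on today's payoff. Then neither does the ratio of the weights of 1 and 2, and $f=0$ for $\{1,2\}$ as well.

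REMARK 2: The proof of Proposition 1 does not use random utility. If that requirement is dropped, and $\{1,2\}$ is always offered after a uniform start, (3) still gives
$$\big[\bar\sigma_t(1|\{1,2,3\})-\bar\sigma_t(1|\{1,3\})\big]+\big[\bar\sigma_t(2|\{1,2,3\})-\bar\sigma_t(2|\{1,2\})\big]=\mathbb P(a_t=1)-\tfrac56 ,$$
provided that these three menus are possible. An absolutely expedient decision maker can therefore pass $5/6$ only if enlarging a menu makes one of its members more likely to be chosen, as in the attraction effect of Huber, Payne, and Puto (1982).

## 5. A CLASS OF MONOTONE PROCEDURES

All our positive results come from one construction.

DEFINITION 5: A *network* is a finite graph with a state $\sigma^v$ at each vertex $v$, such that:

(i) for each edge $uv$, the difference $\sigma^v-\sigma^u$ is a shift;

(ii) for each menu $B$ and all distinct $i,j\in B$, some edge carries a shift between $i$ and $j$ with $\beta_B>0$.

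Suppose $\sigma^v-\sigma^u$ is a shift from $j$ to $i$. We call the edge *active* at date $t$ if $i,j\in A_t$. We call it *uphill* from $u$ to $v$ if $\pi_i>\pi_j$. The decision maker knows which edges are active, but not which way is uphill.

LEMMA 1: *Take a network and a strictly positive probability vector $w_1$ on its vertices. There is a monotone procedure with states $\sigma_t=\sum_vw_t(v)\sigma^v$, where each $w_t$ is a probability vector, such that for every environment and every sequence of menus:*

(a) *$\mathbb Ew_{t+1}$ is obtained from $\mathbb Ew_t$ by moving weight uphill along edges that are active at $t$;*

(b) *for each edge that is uphill from $u$,*
$$\frac1T\sum_{t\le T:\ \text{the edge is active at }t}\mathbb Ew_t(u)\to0;$$

(c) *$w_{t+1}-w_t\to0$, uniformly over histories.*

The proof is in the Appendix. It runs Example 1 on every edge, with small steps and with a limited share of the weight at stake.

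EXAMPLE 2: A single ranking generates a deterministic state, which we regard as a choice function $c$ with $c(B)\in B$. Take these functions as vertices, and join two of them if their difference is a shift. To check (ii), put $i$ and $j$ at the top of a ranking and exchange them. We call this the *basic network*. Every interior state is a strictly positive mixture of its vertices. Monotone procedures therefore exist for every $\mathcal M$ and every interior initial state.

## 6. COMPLETE LEARNING

Two patterns of overlap among menus turn out to matter.

DEFINITION 6: A *cycle* consists of distinct strategies $i_1,\dots,i_m$, with $m\ge3$, and menus $B_1,\dots,B_m$ such that
$$B_r\cap\{i_1,\dots,i_m\}=\{i_r,i_{r+1}\}\quad\text{for all }r,$$
where $i_{m+1}=i_1$. A *fork* consists of distinct strategies $i,j,l$ and three menus whose intersections with $\{i,j,l\}$ are $\{i,j\}$, $\{i,l\}$ and $\{i,j,l\}$. The family $\mathcal M$ is *γ-acyclic* if it has no cycle and no fork.

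The notion is due to Fagin (1983); see Brault-Baron (2016) for this form of it. A family in which any two menus are nested or disjoint is γ-acyclic. Budget sets with fixed prices and varying income are an example. So is a family of pairs that forms a forest, or a family of menus that share a common core and are otherwise disjoint.

PROPOSITION 2: *The following are equivalent.*

(i) *$\mathcal M$ is γ-acyclic.*

(ii) *From every interior initial state, there is a monotone procedure that learns along every sequence of menus.*

(iii) *For every interior initial state and every periodic sequence of menus, there is an absolutely expedient procedure that starts from that state and learns along that sequence.*

In (iii) the procedure may be tailored to the sequence. Any failure is thus due to the menus that must be protected, and not to uncertainty about the menus that will occur.

We first record an observation. Suppose an absolutely expedient procedure learns along a periodic sequence, and let $\bar\sigma$ be a limit point of $\bar\sigma_t$. The expected payoff from each menu is nondecreasing in $t$. For a menu in the sequence it must therefore converge to its maximum, so that
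$$\bar\sigma(B^*|B)=1\quad\text{for every menu $B$ in the sequence.}\tag{4}$$
By a *limit ranking* we mean a random ranking that generates $\bar\sigma$.

PROOF OF PROPOSITION 2: By Proposition 1, (ii) implies (iii).

*(iii) implies (i):* Suppose there is a cycle. Take any interior initial state and offer $B_1,\dots,B_{m-1}$ in rotation. Let $\pi_{i_1}>\dots>\pi_{i_m}>0$, and let all other strategies pay zero. If the procedure learns, then by (4) a limit ranking has $i_1\succ\dots\succ i_m$ almost surely. Hence $\bar\sigma(i_m|B_m)=0$.

On the other hand, by (3), only the menu $B_{m-1}$ can change $\bar\sigma_t(i_m|B_m)$. Apart from $i_m$, all members of $B_{m-1}\cap B_m$ pay zero. So for $A=B_{m-1}$ and $B=B_m$ we have $0\le g=\pi_{i_m}f_{i_m}$. Thus $\bar\sigma(i_m|B_m)\ge\sigma_1(i_m|B_m)>0$, a contradiction.

Suppose next that there is a fork. Let $A$, $B'$ and $B$ meet $\{i,j,l\}$ in $\{i,j\}$, $\{i,l\}$ and $\{i,j,l\}$, respectively. Take an interior initial state that gives probability at least $0.9$ to a ranking with $j$ first and $l$ second. Offer $A$ at every date. Let $\pi_i=1$ and $\pi_j=1/2$, and let all other strategies pay zero.

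If the procedure learns, a limit ranking has $i\succ j$ almost surely, so $\bar\sigma(j|B)=0$. The expected payoff from $B$ starts at $0.45$ or more and never falls. Hence $\bar\sigma(i|B)\ge0.45$. By (3), $\bar\sigma(l|B')\ge0.9$. So $i\succ l$ has probability at least $0.45$ and $l\succ i$ has probability at least $0.9$, which is impossible.

*(i) implies (ii):* Apply Lemma 1 to the basic network. We claim that, if $c$ is a vertex and $c(A)\notin A^*$, then some edge is uphill from $c$ and active when $A$ is offered. Given the claim,
$$\mathbb P(a_t\notin A_t^*)=\sum_{c:\ c(A_t)\notin A_t^*}\mathbb Ew_t(c)$$
tends to zero in time average, by part (b) of the lemma.

To prove the claim, let $\succ$ generate $c$. Write $j\,R\,i$ if $j\ne i$ and $c$ chooses $j$ from some menu that contains $i$. This implies $j\succ i$. There are $i,j\in A$ with $j\,R\,i$ and $\pi_i>\pi_j$, for instance $j=c(A)$ and $i\in A^*$. Among all such pairs choose one with the fewest strategies ranked between $j$ and $i$. Define
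$$c'(B)=\begin{cases}i&\text{if }c(B)=j\text{ and }i\in B,\\ c(B)&\text{otherwise.}\end{cases}$$
Then $c'-c$ has the form of a shift from $j$ to $i$. It remains to show that some ranking generates $c'$. It suffices that the relation $R'$, defined from $c'$ as $R$ was from $c$, be acyclic, because any ranking that extends $R'$ will do.

Suppose first that there are menus $B,B'$ such that $c'(B)$ and $c'(B')$ are distinct members of $B\cap B'$. The choice must have been changed in exactly one of the two menus, say $B$. Put $l=c(B')$. Then $l\ne j$, since $B'$ contains $i$ and its choice was not changed. We have $j\,R\,l$ and $l\,R\,i$. Hence $j\succ l\succ i$, and $j\notin B'$. If $l\notin A$, then $A,B',B$ form a fork. If $l\in A$, then $\pi_l>\pi_j$ or $\pi_i>\pi_l$, and either inequality contradicts the choice of $i$ and $j$. So $R'$ has no closed path of length two.

If $R'$ has a closed path at all, take a shortest one, $i_1R'i_2\cdots i_mR'i_1$, where $m\ge3$. Choose menus $B_r$ with $c'(B_r)=i_r$ and $i_{r+1}\in B_r$. If some $B_r$ contained a third strategy of the path, there would be a shorter closed path. So these menus form a cycle, contrary to (i). *Q.E.D.*

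When all menus are possible and $n\ge3$, the family is not γ-acyclic. We can then say exactly which periodic sequences can be learned.

PROPOSITION 3: *Let all menus be possible, and fix an interior initial state. An absolutely expedient procedure that learns along a given periodic sequence exists if and only if every two strategies in $S$ appear together in some menu of the sequence. A single monotone procedure learns along all such sequences.*

PROOF: *Sufficiency:* Apply Lemma 1 to the basic network, whose vertices are now the rankings. A ranking that makes an inferior choice from some menu has two adjacent strategies $j\succ i$ with $\pi_i>\pi_j$. Exchanging them is an uphill edge, and this edge is active at least once in each period. By (b) and (c), the expected weight of the ranking tends to zero in time average over all dates.

*Necessity:* Call two strategies linked if they appear together in the sequence. If some pair is not linked, then some strategy $j$ is linked to a strategy $i$ but not to a third strategy $l$. (Otherwise a member of $A_1$ would be linked to all other strategies, and then so would every strategy.) Let $\pi_l>\pi_i>\pi_j>0$, and let all other strategies pay zero. If the procedure learns, a limit ranking has $i\succ j$ almost surely, by (4).

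If $l$ is linked to $i$, then also $l\succ i$ almost surely, so that $\bar\sigma(j|\{j,l\})=0$. But by (3) this probability keeps its positive initial value.

If $l$ is not linked to $i$, then by (3) the number $\bar\sigma_t(l|\{i,l\})-\bar\sigma_t(l|\{i,j,l\})$ is constant. It is the probability that $j\succ l\succ i$, which is initially positive. This is again a contradiction. *Q.E.D.*

## 7. BEST LEARNING PROCEDURES

If complete learning is impossible, how well can the decision maker do? In this section all menus are possible, and one menu is offered at every date. For $2\le k\le n$ define
$$V(n,k)=\sum_{m=0}^{n-k}\min\left\{\frac1{n-k+1},\ \binom{n-m-1}{k-1}\Big/\binom nk\right\}.$$

PROPOSITION 4: *Let all menus be possible, and let $2\le k\le n$.*

(i) *For every absolutely expedient procedure there are a menu $A$ of size $k$ and a strategy $i\in A$ such that, if $A$ is always offered,*
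$$\mathbb P(a_t=i)\le V(n,k)$$
*at every date and in every environment. If the initial state is uniform, this holds for all such $A$ and $i$.*

(ii) *For every $\varepsilon>0$ there is a monotone procedure with uniform initial state such that, if any menu $A$ of size $k$ is always offered, then in every environment with $A^*=\{i\}$,*
$$\lim_{t\to\infty}\mathbb P(a_t=i)\ge V(n,k)-\varepsilon .$$

The bound in (i) holds in particular when $i$ always pays one and all other strategies pay zero. We prove (i) here, and (ii) in the Appendix.

PROOF OF PART (i): Fix $A$ and $i\in A$, let $A$ always be offered, and call the members of $S\setminus A$ outsiders. For a ranking, let $N_i$ be the number of outsiders above $i$, and let $N_A$ be the number of outsiders above all members of $A$.

Take a random ranking that generates $\bar\sigma_t$, and let $D$ be either $\{i\}$ or $A$. For a nonempty set $C$ of outsiders, the probability that the top member of $D$ is above all members of $C$ is
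$$1-\sum_{l\in C}\bar\sigma_t(l|D\cup C).$$
By (3), this number does not depend on $t$. By inclusion and exclusion, these numbers determine the distribution of the set of outsiders below the top member of $D$. The distributions of $N_i$ and of $N_A$ are therefore the same as in the initial state. Denote them by $p_{A,i}$ and $p_A$.

If $i$ is the top member of $A$, then $N_i=N_A$. Hence
$$\mathbb P(a_t=i)\le\sum_{m=0}^{n-k}\min\{p_{A,i}(m),\,p_A(m)\}.\tag{5}$$
For a uniformly random ranking,
$$p_{A,i}(m)=\frac1{n-k+1},\qquad p_A(m)=\binom{n-m-1}{k-1}\Big/\binom nk.\tag{6}$$
This proves the claim for the uniform initial state.

For any other initial state, average over all pairs $(A,i)$. Drawing $(A,i)$ uniformly for a fixed ranking is equivalent to drawing the ranking uniformly for fixed $(A,i)$. So the averages of $p_{A,i}(m)$ and $p_A(m)$ are given by (6). Since the minimum is concave, the average of the right-hand side of (5) is at most $V(n,k)$. Some pair is no greater than the average. *Q.E.D.*

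REMARK 3: Direct calculation gives $V(n,n)=1$ and, for $n\ge3$,
$$V(n,n-1)=\frac12+\frac1n,\qquad V(n,2)=\frac12+\frac{\lfloor n^2/4\rfloor}{n(n-1)}.$$
The bound $5/6$ from the Introduction is thus sharp. For fixed $k$,
$$\lim_{n\to\infty}V(n,k)=\int_0^1\min\{1,ks^{k-1}\}\,ds=1-(k-1)k^{-k/(k-1)}.$$
This limit is $3/4$ for $k=2$, about $0.62$ for $k=3$, and about $0.30$ for $k=10$. For large $k$ it is asymptotic to $(\ln k)/k$. Unlimited experience then beats blind guessing by only a logarithmic factor.

REMARK 4: For $A=\{i,j\}$, the obvious way to respect (3) is to exchange $i$ and $j$ in those rankings in which they are adjacent. Starting from a uniformly random ranking, this yields only $1/2+1/n$, whereas $V(n,2)>3/4$. The proof of (ii) does better because different random rankings can generate the same state.

REMARK 5: The worst-case value cannot be improved by giving up improvement after every history. Suppose we ask only that, in every environment, the expected payoff from each menu under $\bar\sigma_t$ be at least what it is under $\sigma_1$. Let $A$ always be offered, with $|\pi_j-1/2|\le\theta$ for $j\in A$. The vector $d=\bar\sigma_t(\cdot|B)-\sigma_1(\cdot|B)$ does not depend on the outsiders' payoffs. Give an outsider $l\in B$ payoff zero if $d_l>0$, and payoff one otherwise. Then
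$$0\le\sum_{j\in B}(\pi_j-\tfrac12)d_j\le2\theta-\tfrac12\sum_{l\in B\setminus A}|d_l|.$$
The proof of (i) now gives the bound $V(n,k)+K\theta$, where $K$ depends only on $n$. Absolute expediency extends the bound from small payoff differences to all environments.

## 8. RELATED LITERATURE

Absolute expediency goes back to Lakshmivarahan and Thathachar (1973). The work closest to ours is BMS. For a fixed strategy set, they derive linearity in payoffs and prove that monotonicity implies absolute expediency. Oyarzun (2014) completes the characterization of absolute expediency in terms of a quadratic form. Proposition 1 adapts these arguments to two menus. Its new content is the restriction (3). We know of no earlier counterpart of Propositions 2 to 4.

With a fixed strategy set, there is no conflict between short-run improvement and long-run success. Lamberton, Pagès, and Tarrès (2004) and Oyarzun and Ruf (2014) give conditions under which rules of Cross' type converge to the best strategy. Denisov and Walton (2020) and Zimmert and Marinov (2024) bound the regret of rules that are affine in payoffs. The logarithmic estimate in the proof of Lemma 1 is a standard device for multiplicative updating. We have not tried to make our procedures fast.

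Changing menus are studied in machine learning under the name of sleeping bandits. Kleinberg, Niculescu-Mizil, and Sharma (2010) show that a procedure that maintains a ranking can have vanishing average regret along any sequence of menus. They do not require improvement at each date. Conversely, a decision maker who gives up random utility can run a separate monotone procedure for each menu. Our negative results therefore need both requirements. Melo (2021) also combines learning with random utility, with regret as the criterion.

From the theory of choice we borrow Fiorini's (2004) representation of a random ranking as a flow. Turansick (2022) uses this representation to study when different random rankings generate the same choices. The shortest-path argument in the proof of Proposition 2 is familiar from revealed preference theory; Caradonna (2020) studies the families of menus on which the weak axiom implies rationalizability. Finally, (3) resembles an independence of irrelevant alternatives axiom. Pattanaik and Peleg (1986) found that such an axiom is very restrictive for stochastic social choice when it is combined with consistency across menus. Here independence is derived, from the wish that experience do no harm.

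## APPENDIX

PROOF OF PROPOSITION 1: Let the procedure be absolutely expedient or monotone, and fix a history and menus $A,B$. We can write
$$f=\sum_{j\in A}\int\phi_j\,d\mu_j,$$
where $\phi_j(x)\in\mathbb R^B$ is $\sigma_t(j|A)$ times the change in $\sigma_t(\cdot|B)$ after strategy $j$ and payoff $x$. These functions are bounded, and their components sum to zero. Steps 1 and 2 follow BMS.

*Step 1: If all members of $B$ have the same expected payoff $x$, then $f=0$.*

Suppose $x<1$, and let $i\in B$. Mix $\mu_i$ with a small probability of payoff one. Either property then implies $f_i\ge0$. Letting that probability vanish gives $f_i\ge0$ in the original environment. As the components sum to zero, $f=0$. If $x=1$, mix with payoff zero instead and reverse the inequalities.

*Step 2: Linearity.*

For $j\in A\setminus B$, the distribution $\mu_j$ in Step 1 is arbitrary, so $\phi_j$ is constant. For $j\in A\cap B$, let all other strategies pay $x$ for sure. Apply Step 1 once when $j$ pays $x$ for sure, and once when $j$ pays one with probability $x$ and zero otherwise. This gives $\phi_j(x)=x\phi_j(1)+(1-x)\phi_j(0)$.

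Thus $f=b+M\pi$, for a vector $b$ and a matrix $M=(m_{ij})_{i,j\in B}$ whose columns outside $A$ vanish. Step 1 with $x=0$ and $x=1$ shows that $b=0$ and that the row sums vanish. The column sums vanish because the components of $f$ sum to zero. Consequently
$$f_i=\sum_{j\ne i}m_{ij}(\pi_j-\pi_i),\qquad g=\pi^\top M\pi=-\frac12\sum_{i\ne j}m_{ij}(\pi_i-\pi_j)^2.\tag{7}$$

*Step 3: Monotonicity implies absolute expediency.*

Let $\pi_i=1$ and $\pi_j=0$, and let all other expected payoffs tend to one from below. Monotonicity gives $f_i\ge0$, and in the limit $m_{ij}\le0$. By (7), $g\ge0$ in every environment, and $g=0$ implies $f=0$. So $g>0$ whenever Definition 4 requires it.

*Step 4: The rows outside $A$ vanish.*

By (7), the inequality $\pi^\top M\pi\ge0$ extends from $[0,1]^B$ to $\mathbb R^B$. So $M+M^\top$ is positive semidefinite. For $l\in B\setminus A$ its $l$th diagonal entry is zero, and hence so is its $l$th row. Thus $m_{lj}=-m_{jl}=0$ for all $j$. *Q.E.D.*

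PROOF OF LEMMA 1: *Step 1: The procedure.*

Divide time into epochs $r=1,2,\dots$ of length $64^r$. Let $\eta_r=8^{-r}$, and let $D$ be twice the largest degree of a vertex. At the first date $\tau$ of an epoch, each vertex $u$ lends the amount $w_\tau(u)/D$ to each of its edges. An edge $e=uv$ thus holds a stake
$$s_e=\big(w_\tau(u)+w_\tau(v)\big)/D,$$
which is fixed during the epoch. At date $t$, a share $p_t$ of this stake is credited to $v$, and the rest to $u$. Initially each vertex is credited with what it lent. The weight of a vertex is what it did not lend, plus its credits. At the end of the epoch, the resulting weights are used to make new loans.

If $e$ is inactive at $t$, its share is unchanged. If it is active, and $\sigma^v-\sigma^u$ is a shift from $j$ to $i$, set
$$p_{t+1}=p_t+\eta_r\,p_t(1-p_t)\,\xi_t,$$
with $\xi_t$ as in (1). This formula does not depend on which end is called $v$, and it keeps $p_t$ in $(0,1)$. So $w_t$ is always a strictly positive probability vector, and $\sigma_t$ is a state. Since no vertex lends more than half its weight,
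$$w_t\ge2^{-r}w_1\quad\text{and}\quad\sigma_t\ge2^{-r}\sigma_1\qquad\text{during epoch }r.\tag{8}$$
All choice probabilities in $\sigma_1$ are positive, by condition (ii) of Definition 5.

By (2), the conditional expectation of the transfer from $u$ to $v$ along an active edge is a strictly positive multiple of $\pi_i-\pi_j$. This proves (a). It also shows that no edge lowers the expected probability of $B^*$ in any menu $B$. If $B=A_t$ and $B^*\ne B$, condition (ii) supplies an active edge that raises it. So the procedure is monotone. Property (c) holds because $\eta_r\to0$.

It remains to prove (b). Fix an environment and a sequence of menus. Below, $\kappa$ is a positive constant that does not depend on $r$ or $t$.

*Step 2: An active uphill edge gives most of its stake to its upper end.*

Let $e$ be uphill from $u$ to $v$. By (2) and (8), in epoch $r$ we have $p_\tau\ge\kappa2^{-r}$, and $\mathbb E_t\xi_t\ge\kappa4^{-r}$ at active dates. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, at these dates
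$$\mathbb E_t\ln p_{t+1}-\ln p_t\ge\eta_r\kappa4^{-r}(1-p_t)-\eta_r^2.$$
Take expectations and sum over the epoch. As $\ln p\le0$ and $64^r\eta_r^2=1$, we obtain
$$\sum_{t\text{ in epoch }r:\ e\text{ active}}\mathbb E(1-p_t)=O(r32^r).\tag{9}$$

*Step 3: Expected transfers per epoch tend to zero.*

Let $Y_{e,t}=s_e(p_t-p_\tau)$ be the net amount moved uphill along $e$ since the epoch began. Its expectation starts at zero and is nondecreasing within the epoch. Let $y_r$ be the sum, over all uphill edges, of these expectations after the last update of epoch $r$. Edges with $\pi_i=\pi_j$ have zero expected transfer.

Define $\varphi(v)=\sum_B\sum_{l\in B}\pi_l\,\sigma^v(l|B)$. This function rises strictly along each uphill edge. So in epoch $r$ the bounded quantity $\sum_v\varphi(v)\mathbb Ew_t(v)$ rises by at least a fixed positive multiple of $y_r$. Hence $y_r\to0$.

*Step 4: Conclusion.*

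For $t$ in epoch $r$ we have
$$w_\tau(u)/D=s_e(1-p_\tau)=Y_{e,t}+s_e(1-p_t).$$
Also $s_e\le1$, $\mathbb EY_{e,t}\le y_r$, and $\mathbb Ew_t(u)\le\mathbb Ew_\tau(u)+y_r$. Therefore
$$\mathbb Ew_t(u)\le(D+1)y_r+D\,\mathbb E(1-p_t).$$
Sum over the active dates up to $T$. The first terms contribute $o(T)$, by Step 3. If $T$ lies in epoch $R$, then $T\ge64^{R-1}$, and by (9) the second terms contribute $O(R32^R)=o(T)$. *Q.E.D.*

PROOF OF PART (ii) OF PROPOSITION 4: We first find a state that attains the bound, and then a network that leads close to it.

*Step 1: Flows.*

Consider the directed graph whose nodes are the subsets of $S$, with an arc $(U,i)$ from $U$ to $U\cup\{i\}$ for each $i\notin U$. Paths from $\emptyset$ to $S$ correspond to rankings, read from the top. A nonnegative unit flow $y$ from $\emptyset$ to $S$ is a convex combination of such paths. It therefore generates the state
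$$\sigma(i|B)=\sum_{U:\ U\cap B=\emptyset}y(U,i).\tag{10}$$
The uniformly random ranking has the strictly positive flow
$$y^0(U,i)=q(|U|),\qquad q(s)=\frac{s!\,(n-1-s)!}{n!}.$$

For distinct $i,j\notin U$, let $\Gamma(U,i,j)$ be the change of flow that adds one unit to the path $U\to U\cup\{i\}\to U\cup\{i,j\}$ and removes one unit from the path $U\to U\cup\{j\}\to U\cup\{i,j\}$. It preserves conservation of flow. In (10) it changes $\sigma(\cdot|B)$ by $\mathbf e_i-\mathbf e_j$ if $i,j\in B$ and $B\cap U=\emptyset$, and not at all otherwise. So it acts as a shift from $j$ to $i$.

*Step 2: For $|A|=k$ and $i\in A$ there are changes of flow $\Delta^{A,i,j}$, for $j\in A\setminus\{i\}$, each acting as a shift from $j$ to $i$, such that $y^{A,i}=y^0+\sum_j\Delta^{A,i,j}$ is nonnegative and gives $\sigma(i|A)=V(n,k)$.*

Fix $m\in\{0,\dots,n-k\}$. For $d=0,\dots,k-1$ put
$$Q_d=\binom{k-1}{d}q(m+d),\qquad H_d=Q_0+\dots+Q_{d-1}+(k-d)Q_d.$$
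For $d\le k-2$ we have $H_{d+1}-H_d=(k-d-1)(Q_{d+1}-Q_d)$, and
$$\frac{Q_{d+1}}{Q_d}=\frac{1+m/(d+1)}{1+(n-k-m)/(k-1-d)}.$$
This ratio is nonincreasing in $d$. So the sequence $H_d$ first weakly rises and then weakly falls, and its minimum is
$$h_m=\min\{H_0,H_{k-1}\}.$$

Put $Z_d=\max\{0,\ h_m-Q_0-\dots-Q_d\}$. Since $Q_0<h_m\le H_d$ for every $d$,
$$Z_0=h_m-Q_0>0,\qquad Z_d\le(k-1-d)Q_d,\qquad Z_{d-1}\le Q_d+Z_d\quad(d\ge1).\tag{11}$$
In particular $Z_{k-1}=0$. For $d\le k-2$ let
$$z_{m,d}=\frac{Z_d}{(k-1-d)\binom{k-1}{d}}.$$
Having done this for every $m$, define
$$\Delta^{A,i,j}=\sum_{U\subseteq S\setminus\{i,j\}}z_{|U\setminus A|,\,|U\cap A|}\ \Gamma(U,i,j).$$
This acts as a shift from $j$ to $i$.

We check that $y^{A,i}\ge0$. Flow is removed only from arcs $(U,l)$ with $i\notin U$ and $l\in A$. Let $m=|U\setminus A|$ and $d=|U\cap A|$. If $l\ne i$, the new flow is $q(m+d)-z_{m,d}$, which is nonnegative by (11). If $l=i$ and $d\ge1$, the arc gains $z_{m,d}$ for each of the $k-1-d$ members of $A\setminus(U\cup\{i\})$. It loses $z_{m,d-1}$ for each of the $d$ members of $A\cap U$. Since $d\binom{k-1}{d}=(k-d)\binom{k-1}{d-1}$, the new flow is
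$$(Q_d+Z_d-Z_{d-1})\Big/\binom{k-1}{d},$$
which is again nonnegative by (11). If $l=i$ and $d=0$, the new flow is $Q_0+Z_0=h_m$.

By (10), therefore,
$$\sigma(i|A)=\sum_{m=0}^{n-k}\binom{n-k}{m}h_m.$$
For a uniformly random ranking, $\binom{n-k}{m}H_0$ is the probability that $N_A=m$, and $\binom{n-k}{m}H_{k-1}$ is the probability that $N_i=m$. By (6), the sum is $V(n,k)$.

*Step 3: The network.*

We may assume $\varepsilon<1$. Put $\alpha=\varepsilon/2$. A *list* is a finite sequence of ordered pairs $(i,j)$ of distinct strategies, with no ordered pair repeated. Read $(i,j)$ as "$i$ beats $j$." A list is *decisive* if in it some strategy beats $k-1$ others. We use only lists that have no decisive proper initial segment. They form a finite tree, whose root is the empty list and whose edges append one pair. For a small $\delta>0$, assign to each list the flow
$$y^0+\delta\sum_{(i,j)\text{ in the list}}\Gamma(\emptyset,i,j).$$

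A decisive list has a unique winner $i$. Let $A$ consist of $i$ and the $k-1$ strategies that it beats. For a large integer $N$, attach to this list a path with $N(k-1)$ edges. Successive edges add $(1-\alpha)\Delta^{A,i,j}/N$ to the flow. Here $j$ runs $N$ times through $A\setminus\{i\}$, in the order in which the pairs $(i,j)$ occur in the list.

On every arc, each flow so constructed is within $O(\delta+1/N)$ of a flow $(1-s)y^0+sy^{A,i}$ with $0\le s\le1-\alpha$. The latter is at least $\alpha y^0$, which is strictly positive. So we can fix $\delta$ and $N$ such that all the flows are nonnegative, and hence generate states. Every edge carries a shift. The edges at the root ensure condition (ii) of Definition 5. We thus have a network.

Give the root initial weight $1-\alpha$, spread the remainder evenly over the other vertices, and apply Lemma 1. The construction is invariant under permutations of $S$. So the initial state is invariant too, which means that it is uniform.

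*Step 4: Performance.*

Let $A$ always be offered, with $|A|=k$ and $A^*=\{i\}$. Let $W$ be the set of vertices that can be reached from the root by moving uphill along active edges. By Lemma 1(a), the expected weight of $W$ is always at least $1-\alpha$.

A list in $W$ contains only pairs $(l,j)$ with $l,j\in A$ and $\pi_l>\pi_j$. If it is not decisive, it lacks some pair $(i,j)$ with $j\in A$, and appending this pair is an active uphill edge. If it is decisive, its winner beats all other members of $A$, and so must be $i$. All edges of the attached path are then active and uphill.

Hence every vertex in $W$, except the far ends of these paths, has an uphill edge that is always active. By Lemma 1(b), the time average of the expected total weight of the far ends has lower limit at least $1-\alpha$.

At each such end, $\sigma(i|A)\ge(1-\alpha)V(n,k)$, by Step 2 and because no pair in the list takes probability away from $i$. Finally, $\mathbb P(a_t=i)$ is nondecreasing, by monotonicity, so it has the same limit as its time average. That limit is at least
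$$(1-\alpha)^2V(n,k)\ge V(n,k)-\varepsilon.$$
*Q.E.D.*
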